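# Limits of Logarithmic Regret for Bandits with Knapsacks and Perishable Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flajolet and Jaillet showed that nondegenerate Bandits with Knapsacks problems admit regret logarithmic in the horizon $T$, and they list perishable products among the applications. In their formulation, the first expiry ends the game. We determine how far the guarantee extends when each arm has a known deadline, after which the other arms remain available. Budgets and deadlines are proportional to $T$, the linear relaxation has a unique nondegenerate solution, and exact ties with non-binding deadlines are excluded.

A directed graph on the optimal arms assigns to each instance an exponent $\alpha\in\{2/3,1/2,1/4,1/8,\dots\}\cup\{0\}$. One algorithm has regret $O(T^\alpha\ln T)$ whenever its tuning parameter is a large enough constant for the instance. After almost every small exponential tilt of the distributions, only the exponents $0$, $1/2$ and $2/3$ remain. In the last two cases, no algorithm has regret $o(T^\alpha)$ against the optimal dynamic policy on a set of tilts of positive measure. The exponents $1/4,1/8,\dots$ are optimal against the linear relaxation on every instance where they occur, and against the optimal dynamic policy on almost every member of an explicit family.

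## 1. Introduction.

### 1.1. Motivation.

In Bandits with Knapsacks (BwK), each pull of an arm yields a random reward and consumes random amounts of limited resources [3]. The worst-case regret is of order $\sqrt T$. Flajolet and Jaillet [8] obtain distribution-dependent bounds of order $\ln T$ by identifying an optimal basis of a linear program and balancing the load between its arms. When one arm consumes more than planned, the other arms compensate.

One of their applications is shelf optimization, where each product perishes at a known time [8, Section 2.2]. Each perishing time is modeled as a resource consumed at every round, so the game stops when the first product perishes. A retailer would instead keep selling the other products. This change leaves the linear relaxation in the usual BwK form. However, an arm that has perished can no longer compensate for the others.

We show that the attainable regret then depends on which arms compensate for which. There are four cases.

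- **Case 1.** Every arm can be finished before the arms that correct it, directly or indirectly, perish. The regret remains logarithmic.
- **Case 2.** A correction must cross a deadline that is binding in the relaxation. The exponent is $2/3$.
- **Case 3.** No correction crosses a binding deadline, but some other deadline leaves too little time to finish the arms that the perishing arms correct directly. The exponent is $1/2$.
- **Case 4.** The shortage of time first appears along chains of $J\ge2$ corrections. The exponent is $2^{-J}$.

The first three cases already occur with three arms and one resource other than time. The fourth requires exact cancellations among the parameters.

### 1.2. Problem statement and contributions.

There are $K$ arms and $C$ resources other than time. Pulling arm $k$ reveals a reward and a consumption vector $(r,c)\in[0,1]^{1+C}$, drawn from an unknown distribution $\nu_k$ independently of the past. Their means are $\mu^r_k$ and $\mu^c_k$. Resource $i$ has budget $b(i)T$, with $b(i)>0$. Arm $k$ has a *deadline* $d_k\in(0,1]$ and may be pulled only at rounds $t\le d_kT$.

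The game ends when the decision maker stops, when no arm is left, or when a budget is exceeded. In the last event, the final reward is lost. We omit idle rounds, since deleting them never violates a deadline. Algorithms may be randomized and know $T$, the budgets and the deadlines. As in [8], the regret is
$$R_T=\mathrm{ER}_{\mathrm{OPT}}-\mathbb E[\text{total reward}],$$
where $\mathrm{ER}_{\mathrm{OPT}}$ is the best expected reward of a non-anticipating oracle that knows $\nu=(\nu_k)_k$. The instance is fixed and $T\to\infty$.

For each deadline $d\in\{d_1,\dots,d_K\}$, let $\mathcal K_d=\{k:d_k\le d\}$. The linear relaxation is
$$\mathrm{obj}=\max_{\xi\ge0}\Big\{\sum_k\mu^r_k\xi_k\ :\ \sum_k\mu^c_k(i)\xi_k\le b(i)\ \ \forall i,\quad\sum_{k\in\mathcal K_d}\xi_k\le d\ \ \forall d\Big\}.\tag{1}$$
We treat deadline $d$ as an additional row, with $b(d)=d$ and deterministic consumption $\mathbb 1_{k\in\mathcal K_d}$. The *gap to the relaxation* is $G_T=T\cdot\mathrm{obj}-\mathbb E[\text{total reward}]$. Two assumptions are in force throughout.

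**Assumption 1.** Problem (1) has a unique optimal solution $\xi$. Its support $S$ and its set $I$ of binding rows have the same size.

**Assumption 2.** If deadline $d$ is not binding, then $\sum_{k\in U}\xi_k\ne d$ for every $U\subset S$.

Under Assumption 1, the matrix $A=(\mu^c_k(i))_{i\in I,k\in S}$ is invertible. For $k\in S$ and $c$ drawn from $\nu_k$, let
$$\eta_k=A^{-1}(c-\mu^c_k)_I\in\mathbb R^S.$$
Draw an edge $k\to l$ if $\eta_k(l)$ is not almost surely zero. This means that a fluctuation of arm $k$ changes the number of pulls required of arm $l$. Let $h_d(k)\in\{0,1,\dots,\infty\}$ be the length of a shortest path from $k$ to $S\cap\mathcal K_d$, and define the workloads
$$w_{d,j}=\sum_{k\in S:\ h_d(k)\le j}\xi_k,\qquad j=0,1,\dots$$

**Definition.** If an edge enters $\mathcal K_d$ from outside for some binding deadline $d$, set $\alpha=2/3$. Otherwise set
$$J=\inf\{j\ge1:\ w_{d,j}>d\text{ for some }d\},\qquad\alpha=2^{-J},$$
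with $\alpha=0$ when $J=\infty$.

**Contributions.** Theorem 1 gives an algorithm for which $R_T$ and $G_T$ are $O(T^\alpha(\ln T)^{1-\alpha})$, provided its parameter is a constant above an instance-dependent threshold. A parameter-free version loses a power of $\ln\ln T$. Our main results are the corresponding lower bounds.

- If $\alpha=2/3$, every algorithm has $\limsup R_T/T^{2/3}>0$ at almost every small exponential tilt of the instance (Theorem 2).
- If $0<\alpha\le1/2$, almost every small tilt has exponent $1/2$, and every algorithm has $\limsup R_T/\sqrt T>0$ at almost every such tilt (Theorem 3).
- If $0<\alpha\le1/2$, every algorithm, including the oracle, has $G_T=\Omega(T^\alpha(\ln T)^{1/2-\alpha})$ at the instance itself (Theorem 4).
- For each $J\ge2$, there is a one-parameter family with $\alpha=2^{-J}$ on which the same rate bounds $R_T$ from below, infinitely often and at almost every parameter (Theorem 5).

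The regret lower bounds concern instances that do not depend on $T$. An exceptional set is unavoidable, because an algorithm may coincide with the oracle of a given instance. We do not optimize the instance-dependent constants.

### 1.3. Literature review.

Worst-case bounds for BwK are due to Badanidiyuru et al. [3] and Agrawal and Devanur [1]. After [8], Li et al. [13] obtained logarithmic regret with polynomial dependence on $K$ and $C$ under Assumption 1. Kumar and Kleinberg [10] obtained logarithmic regret with replenishable resources. Sankararaman and Slivkins [14] prove $\sqrt T$ lower bounds against the best fixed distribution, using pairs of instances that depend on $T$. Arms never perish in these papers. In particular, if the deadline rows of (1) are read as ordinary resources, the regret is logarithmic by [13].

Mortal and sleeping bandits [7, 9] have disappearing arms but no knapsacks. Stradi et al. [16] handle changing environments when a spending plan is supplied. Here the plan must be learned.

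The closest work on deadlines is that of Arlotto et al. [2], who study online selection when request types disappear at known times. They exhibit an $\Omega(\sqrt T)$ gap between the offline benchmark and the optimal dynamic policy, yet come within $O(1)$ of that policy. Thus a gap to a relaxation does not imply regret, and Theorems 3 and 5 require a direct comparison with the oracle.

Several ingredients are borrowed. The decomposition into reduced costs and unused resources is from [13]. The exponent $2/3$ reflects the price of information known from partial monitoring [5], and its upper bound uses exploration followed by commitment, as in [6]. Propagating deadlines along precedence constraints is classical in scheduling [12]. The passage from local to almost-everywhere lower bounds follows the literature on superefficiency [4]. A different hierarchy of BwK exponents arises from limits on switching [15].

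**Organization.** Section 2 gives examples. Section 3 presents the tools and the upper bound, which settles Case 1. Sections 4, 5 and 6 treat Cases 2, 3 and 4. The longer proofs are in the Appendix.

**Notations.** We write $t_d=\lfloor dT\rfloor$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The norm is the $\ell_1$ norm. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide positive constants that may depend on the instance, but not on $T$ or on the algorithm. The horizon is always taken large enough.

## 2. Applications.

### 2.1. Revenue management.

Three offers draw on a common inventory of $0.55\,T$ units. Their prices are $(1,\,0.75,\,0.7)$ and their sale probabilities are $(0.4,\,0.8,\,0.5)$. A sale earns the price and consumes one unit. Without perishing, this instance satisfies the assumptions of [8, Section 6], so the regret is $O(\ln T)$. Now let some offers expire at $T/2$.

| Offers that expire | Optimal $\xi$ | Deadline $1/2$ | $\alpha$ |
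|---|---|---|---|
| 3 | $(5/8,\,3/8,\,0)$ | not binding | $0$ |
| 2 | $(5/8,\,3/8,\,0)$ | not binding | $1/2$ |
| 1 and 2 | $(1/4,\,1/4,\,1/2)$ | binding | $2/3$ |

The dual prices of the inventory, the early deadline and the horizon are $(0.5,0,0.2)$ in the first two rows and $(0.5,0.1,0.1)$ in the third. Both assumptions hold in each row, and every arm of $S$ has edges to arms 1 and 2. In the second row, the deadline changes neither the solution nor the value of (1), yet it raises the exponent from $0$ to $1/2$.

### 2.2. Shelf optimization.

When consumption is deterministic, as in the shelf model of [8], the graph has no edges and $\alpha=0$. Under Assumptions 1 and 2, logarithmic regret therefore survives arbitrary perishing times. The example above shows that one stochastic resource is enough to change this.

## 3. Algorithmic ideas.

### 3.1. Preliminaries.

Under Assumption 1, the dual solution $y\in\mathbb R^I$ is positive. The reduced costs $\delta_k=y^\top(\mu^c_k)_I-\mu^r_k$ vanish on $S$ and are positive outside $S$.

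A *run* is a non-anticipating, possibly randomized, sequence of pulls $a_1,\dots,a_\tau$ with $\tau\le2T$. It may ignore budgets and deadlines. Let $N_k(t)$ count the pulls of $k$ through round $t$, and let $W_i$ be $b(i)T$ minus the total consumption of row $i$. The *lateness* is $\Lambda=\max_s(s-d_{a_s}T)_+$, and the *loss* is
$$L=\sum_{k\notin S}\delta_kN_k(\tau)+\sum_{i\in I}y_iW_i+\beta\Big(\Lambda+\sum_{i=1}^C(W_i)_-\Big).$$
Here $\beta\ge\max(1,2\|y\|)$ is a constant with $\beta\mu^c_k(i)\ge1$ whenever $\mu^c_k(i)>0$. The pulls of an algorithm, including its last one, form a run.

The *residual plan* is
$$Z(t)=A^{-1}\Big(Tb_I-\sum_{s\le t,\ a_s\in S}(c_s)_I\Big)=T\xi_S-N_S(t)-M(t),\tag{2}$$
where the martingale $M$ sums the vectors $\eta$ of the pulls made in $S$. All processes are frozen after $\tau$, and $(\mathcal F_t)$ denotes the history.

**Lemma 1.**

(i) Every algorithm satisfies $G_T=\mathbb E[L]+O(1)$.

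(ii) For every run, with loss $L'$, some oracle algorithm satisfies $G_T\le\mathbb E[L']+O(1)$.

(iii) For every run, the quantity $D=\|Z(\tau)\|+\sum_{k\notin S}N_k(\tau)$ satisfies
$$\|W_I\|\lesssim D\lesssim L\lesssim D+\Lambda+\sum_{\text{resources }i\notin I}(W_i)_-.$$

Pulling each $k\in S$ exactly $\lfloor T\xi_k\rfloor$ times, in order of increasing deadline, gives a run with $\Lambda=0$ and expected loss $O(\sqrt T)$. Hence, for every algorithm and every run with loss $L'$,
$$R_T\le G_T+O(1),\qquad R_T\ge\mathbb E[L]-\mathbb E[L']-O(1),\qquad\mathbb E[L]\le R_T+O(\sqrt T).\tag{3}$$
Conditioning $Z(\tau)$ on $\mathcal F_s$, for a stopping time $s$, gives
$$\big|Z_l(s)-\mathbb E[N_l(\tau)-N_l(s)\mid\mathcal F_s]\big|\lesssim\mathbb E[L\mid\mathcal F_s],\qquad l\in S.\tag{4}$$
In particular, $Z_l(s)_-\lesssim\mathbb E[L\mid\mathcal F_s]$. For an algorithm and $l\in S\cap\mathcal K_d$, we also have $|Z_l(t_d)|\lesssim\mathbb E[L\mid\mathcal F_{t_d}]$.

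The lower bounds use perturbations that preserve the supports. For $\theta=(\theta_k)_{k\in S}\in(\mathbb R^C)^S$, define the *tilt*
$$\nu^\theta_k(\mathrm dr,\mathrm dc)\propto e^{\theta_k\cdot c}\,\nu_k(\mathrm dr,\mathrm dc),$$
and leave the other arms unchanged. In Section 2.1, tilting changes the sale probabilities.

Let $\Theta$ be a sufficiently small open ball around $0$. On its closure, $S$ and $I$ are unchanged, both assumptions hold, and the inequalities of Assumption 2 keep their directions. The constants in Lemma 1, (3) and (4) are uniform on $\Theta$.

**Lemma 2.** The graphs of the instances $\nu^\theta$, $\theta\in\Theta$, all have the same transitive closure. For almost every $\theta$, the graph equals this closure.

Suppose that two instances differ only in arm $k$, so that $A'=A+ve_k^\top$. On a common history we have $AZ=A'Z'$, and therefore
$$Z(t)-Z'(t)=Z_k(t)\,(A')^{-1}v.\tag{5}$$

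**Lemma 3.** Let $\mathcal N\subset\mathbb R^n$ be bounded with positive measure, and let $u^1_T,\dots,u^m_T\to0$. For all large $T$, some $\theta\in\mathcal N$ satisfies $\theta+u^j_T\in\mathcal N$ for every $j$.

*Proof.* Translation is continuous in $L^1$, so the measure of $\mathcal N\setminus(\mathcal N-u^j_T)$ tends to zero. ∎

For fixed $T$, the regret is continuous in $\theta$, since the law of the first $T$ outcomes of all arms is continuous in total variation. The sets to which we apply Lemma 3 are thus measurable.

### 3.2. Solution methodology.

An arm with $n$ pulls left can create fluctuations of order $\sqrt{n\ln T}$, so each arm that corrects it should keep that many pulls in reserve. The following algorithm maintains these reserves.

> **Algorithm: Reserve-Simplex.** Take $\lambda\ge2$ and set $\omega=\lambda^5\ln T$. Stop if an instruction cannot be carried out.
>
> **Step-Simplex.** Pull each arm $\lceil\omega\rceil$ times. Solve (1) with the empirical means to estimate $S$, $I$, $\xi$ and the matrix $\hat A$. Declare $k\to l$ if the empirical variance of $(\hat A^{-1}c_I)_l$ over the samples of arm $k$ exceeds $1/\lambda$. Compute $h_d$, $J$ and $\alpha$ from these estimates. Set $\rho_j=\omega(T/\omega)^{2^j\alpha}$ and $T'=T-\lambda\rho_0$.
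>
> **Step-Commit** (if $\alpha=2/3$). Pull each arm of $S$ another $\lceil\rho_0\rceil$ times and recompute $\hat A$ from these samples. Then pull each $k\in S$ exactly $\lfloor T'(\hat A^{-1}b_I)_k\rfloor$ times, in order of increasing deadline.
>
> **Step-Load-Balance** (if $\alpha\le1/2$). Cut the ordered list of deadlines after each binding one. This splits the deadlines, and the arms of $S$, into *blocks*. Give each arm the *level* $q_k=T$. For each deadline $d$, in increasing order, run the following *stage*.
>
> 1. If $d$ opens a block, pull each arm of the block $\lceil T/\lambda\rceil$ times and recompute its column of $\hat A$ from these samples.
> 2. For $m=T/\lambda,\,T/(2\lambda),\,T/(4\lambda),\dots$, while $m\ge\rho_0$, run an *epoch*. Compute $\hat Z=\hat A^{-1}(T'b_I-\text{consumption since Step-Simplex ended})$. Call $k$ *active* if $h_d(k)<J$ and $\rho_{h_d(k)}\le m<q_k$. Pull each active arm $\lfloor\hat Z_k-m\rfloor$ times and set its level to $m$.

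**Theorem 1.** There is a constant $\lambda_0$, depending on the instance, such that for $\lambda_0\le\lambda\le\ln T$ Reserve-Simplex satisfies
$$R_T\le G_T+O(1)=O\big(\lambda^6\,T^\alpha(\ln T)^{1-\alpha}\big).$$

A constant $\lambda$ plays the role of the known nondegeneracy margin in [8, Section 7]. The choice $\lambda=\ln\ln T$ requires no knowledge of the instance. When $\alpha=0$, the order $\ln T$ cannot be improved in general, because the standard bandit problem is a special case [11].

## 4. A binding deadline.

Here a perishable arm must correct an arm that the optimal plan does not use before the deadline. Information about the latter arm is therefore costly.

**Theorem 2.** If $\alpha=2/3$, there is $\epsilon>0$ such that every algorithm satisfies
$$\limsup_{T\to\infty}\frac{R_T(\nu^\theta)}{T^{2/3}}\ge\epsilon\qquad\text{for almost every }\theta\in\Theta.$$

*Proof.* Take a binding deadline $d$ and an edge $k\to l$ with $k\notin\mathcal K_d$ and $l\in\mathcal K_d$. The derivative of $\mu^c_k$ in $\theta_k$ is the covariance matrix of arm $k$. Hence there is a direction $g$, supported on $\theta_k$, with $(A^{-1}\partial_g(\mu^c_k)_I)_l\ne0$. Since $\Theta$ is small, this quantity stays away from zero on $\Theta$.

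Suppose that $\theta$ and $\theta'=\theta+T^{-1/3}g$ lie in $\Theta$ and that both regrets are at most $\epsilon T^{2/3}$. By (3), both expected losses are at most $2\epsilon T^{2/3}$. The constants below do not depend on $\epsilon$.

All pulls of $\mathcal K_d$ occur by round $t_d$, so $N_k(t_d)\le W_d\lesssim L$. Each pull of $k$ contributes $O(T^{-2/3})$ to the Kullback–Leibler divergence. The divergence between the two laws of the history up to $t_d$ is thus $O(\epsilon)$.

For a small constant $\kappa>0$, let
$$F=\{|Z^\theta_l(t_d)|\le\kappa T^{2/3},\ Z^\theta_k(t_d)\ge T\xi^\theta_k/2\}.$$
By (2), (4) and Markov's inequality, $\mathbb P_\theta[F]\ge1-O(\epsilon)-o(1)$. On $F$, (5) gives $|Z^{\theta'}_l(t_d)|\ge\kappa T^{2/3}$ if $\kappa$ is small enough. Hence $\mathbb P_{\theta'}[F]=O(\epsilon)$ by (4). For small $\epsilon$, this contradicts Pinsker's inequality.

By Lemma 3, each set $\{\theta:R_T(\nu^\theta)\le\epsilon T^{2/3}\text{ for all }T\ge n\}$ has measure zero. ∎

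## 5. A deadline with slack.

In this case the oracle itself can lose order $\sqrt T$ against the relaxation, so a lower bound on $G_T$ is not enough. We first show that an algorithm with regret $o(\sqrt T)$ must keep the residuals of perishing arms below a *fixed* multiple of $\sqrt T$, with probability tending to one. No estimator can be that reliable under all nearby instances.

For a deadline $d$, let
$$Y_d=\sum_{l\in S\cap\mathcal K_d}|Z_l(t_d)|+\sum_{k\in\mathcal K_d\setminus S}N_k(t_d).$$
Let $Y_d^-$ be the same sum, still evaluated at $t_d$, restricted to arms whose deadline is strictly smaller than $d$.

**Lemma 4.** There is a constant $\gamma$ such that, uniformly over algorithms, deadlines and $\theta\in\Theta$,
$$\mathbb P\big[Y_d\ge\gamma(Y_d^-+\sqrt T)\big]\le R_T/\sqrt T+o(1).$$

In the proof, the oracle imitates the algorithm but withholds a few pulls of each arm, whose outcomes it simulates. At the deadline, it uses these pulls to repair a large residual.

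**Theorem 3.** If $0<\alpha\le1/2$, every algorithm satisfies
$$\limsup_{T\to\infty}\frac{R_T(\nu^\theta)}{\sqrt T}>0\qquad\text{for almost every }\theta\in\Theta.$$

*Proof.* Suppose not. By Egorov's theorem and Lemma 2, $R_T/\sqrt T\to0$ uniformly on a set $\mathcal N$ of positive measure on which the graph is transitive. Choose $\theta^\circ\in\mathcal N$ whose neighborhoods all meet $\mathcal N$ in positive measure. Lemma 3 and a diagonal argument give $\theta_T\to\theta^\circ$ such that, for every integer vector $g$, the point $\theta_T+g/\sqrt T$ lies in $\mathcal N$ for all large $T$.

A superscript $g$ refers to this sequence of instances. The divergences between $\mathbb P^g$ and $\mathbb P^0$ are bounded in both directions. Events with vanishing probability under one therefore have vanishing probability under the other.

The set $P_d=\{k\in S:h_d(k)<\infty\}$ is the same throughout $\Theta$. We prove two claims by induction on the deadlines.

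(a) There is a constant $\Gamma_d$, independent of $g$, such that $\mathbb P^g[Y^g_d>\Gamma_d\sqrt T]\to0$ for every $g$.

(b) For every $k\in P_d$, we have $Z^0_k(t_d)/T\to0$ in probability.

At the first deadline $Y_d^-=0$, so (a) follows from Lemma 4.

*Claim (a) implies (b).* This is immediate if $k\in\mathcal K_d$. Otherwise, transitivity gives an edge from $k$ to some $l\in S\cap\mathcal K_d$ at $\theta^\circ$. Choose a coordinate vector $g$ of $\theta_k$ such that $\kappa=(A^{-1}\partial_g(\mu^c_k)_I)_l$ is nonzero at $\theta^\circ$. For each fixed integer $n\ge1$, (5) gives
$$Z^0_l(t_d)-Z^{ng}_l(t_d)=(\kappa+o(1))\,\frac n{\sqrt T}\,Z^0_k(t_d).$$
With probability tending to one, the left side is at most $2\Gamma_d\sqrt T$ in absolute value. Then $|Z^0_k(t_d)|\le3\Gamma_dT/(n|\kappa|)$. Since $n$ is arbitrary, (b) follows.

*Both claims imply (a) at the next deadline $d'$.* Under $\mathbb P^0$, the expected norms of $Z^0(\tau)$, $M^0(\tau)$ and $M^0(t_d)$ are $O(\sqrt T)$. By (2) and (b), $(N_k(\tau)-N_k(t_d))/T\to0$ in probability for $k\in P_d$. This ratio is bounded, so its expectation vanishes under every $\mathbb P^g$.

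For $l\in S\cap\mathcal K_d$, only arms of $P_d$ move $M^g_l$, and arm $l$ is not pulled after $t_d$. Thus $Z^g_l(t_{d'})-Z^g_l(t_d)$ has second moment $o(T)$. It follows that $Y^{-,g}_{d'}\le(\Gamma_d+1)\sqrt T$ with probability tending to one. Lemma 4 gives (a) with $\Gamma_{d'}=\gamma(\Gamma_d+2)$.

Finally, since $0<\alpha\le1/2$, some non-binding deadline satisfies $\sum_{k\in P_d}\xi^\theta_k>d$, uniformly on $\Theta$. By (2),
$$\sum_{k\in P_d}Z^0_k(t_d)\ge T\Big(\sum_{k\in P_d}\xi^{\theta_T}_k-d\Big)-\|M^0(t_d)\|,$$
which contradicts (b). ∎

Combining Lemma 2 with Theorems 1–3 gives the following classification.

**Corollary 1.** Let $\bar\alpha=\alpha$ if $\alpha\in\{0,2/3\}$, and $\bar\alpha=1/2$ otherwise. For almost every $\theta\in\Theta$, the instance $\nu^\theta$ has exponent $\bar\alpha$, and Reserve-Simplex with $\lambda=\ln\ln T$ has regret $O(T^{\bar\alpha}\ln T\,(\ln\ln T)^6)$ on it. If $\bar\alpha>0$, no algorithm has regret $o(T^{\bar\alpha})$ on a subset of $\Theta$ of positive measure.

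## 6. Longer chains of corrections.

Let $\alpha=2^{-J}$ with $J<\infty$, and set
$$\psi_J(T)=T^\alpha(\ln T)^{1/2-\alpha}.$$
Fix a deadline with $w_{d,J}>d$. For any algorithm, define
$$z_j=\max\{Z_k(t_d):h_d(k)\le j\},\qquad\ell=\mathbb E[L\mid\mathcal F_{t_d}].$$
The next lemma shows that reserves like those of Section 3.2 are necessary.

**Lemma 5.** Fix $\kappa>0$. On the event $\{z_J\ge\kappa T,\ \ell\le T^{3\alpha/2}\}$,
$$z_{j-1}\gtrsim\sqrt{z_j\ln T}\quad(2\le j\le J),\qquad\ell\gtrsim\sqrt{z_1}.$$
The constants depend only on $\kappa$, $K$, the constants of Lemma 1, a bound on the vectors $\eta_k$, and a lower bound on the variances of $\eta_k(l)$ over the edges.

**Theorem 4.** If $\alpha=2^{-J}$ with $1\le J<\infty$, every algorithm, including the oracle, satisfies $G_T\gtrsim\psi_J(T)$.

*Proof.* By Lemma 1, we may assume that $\mathbb E[L]\le\psi_J(T)$. Then $\ell\le T^{3\alpha/2}$ with probability $1-o(1)$. Moreover,
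$$\sum_{k:\ h_d(k)\le J}Z_k(t_d)\ge(w_{d,J}-d)T-\|M(t_d)\|.$$
Lemma 5 therefore applies with probability $1-o(1)$, for $\kappa=(w_{d,J}-d)/(2K)$. It gives $z_1/\ln T\gtrsim(T/\ln T)^{2\alpha}$, and hence $\ell\gtrsim\psi_J(T)$. ∎

**Specification of the instances.** Fix $J\ge2$. Let $x=1/(2J+2)$, $0<\epsilon\le x/6$ and $p\in(1/2,1/2+\epsilon)$. Arms and resources are both indexed by $0,\dots,J$.

- Arm $k$ earns $(k+1)x$ and consumes half a unit of resource $k$.
- If a coin with success probability $p_k$ succeeds, arm $k$ also consumes one unit of each of the resources $0,\dots,k-1$. We take $p_k=1/2$ for $k<J$ and $p_J=p$.
- The budgets are $b(i)=(J+1-i)x/2$.
- Arm $0$ has deadline $d=Jx+\epsilon$. All other arms have deadline $1$.

The solution of (1) is $\xi_{J-1}=2(1-p)x$ and $\xi_k=x$ otherwise. All resources are binding and neither deadline is. The dual solution is $y_i=2x$ for $i<J$ and $y_J=2x(J+1-2Jp)\ge x$. Both assumptions hold.

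For $k\ge1$, we have $\eta_k=2(\text{coin}-p_k)e_{k-1}$, while $\eta_0=0$. The graph is thus the path $J\to J-1\to\dots\to0$. Finally,
$$\epsilon<d-w_{d,J-1}<2\epsilon,\qquad w_{d,J}-d\ge x/2,\tag{6}$$
so $\alpha=2^{-J}$.

**Theorem 5.** For each $J\ge2$ and all small enough $\epsilon$, every algorithm satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\psi_J(T)}\ge1\qquad\text{for almost every }p\in(1/2,1/2+\epsilon).$$

The reason is that there is room for only about $\epsilon T$ pulls of arm $J$ before the deadline. A learner must therefore keep larger reserves than the oracle. For constant $\lambda$, Theorem 1 matches Theorems 4 and 5 within a factor $\sqrt{\ln T}$.

## 7. Concluding remark.

Under Assumptions 1 and 2, the logarithmic guarantee of [8] extends to perishable arms when $\alpha=0$, and it fails at almost every small tilt when $\alpha>0$. For $2\le J<\infty$, we have proved the lower bound against the relaxation on every instance, but against the oracle only for the family of Section 6. Extending the latter bound to all such instances appears to require the leading constant of the oracle's loss, and we leave it open.

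## Appendix A. Proofs for Section 3.

### A.1. Proof of Lemma 1.

By duality and optional stopping, every run satisfies
$$T\cdot\mathrm{obj}-\mathbb E\Big[\sum_{s\le\tau}r_s\Big]=\mathbb E\Big[\sum_{k\notin S}\delta_kN_k(\tau)+y^\top W_I\Big].$$
An algorithm has $\Lambda=0$ and $W_i\ge-1$, and it forfeits at most one reward. This proves (i).

For (ii), the oracle follows the run but drops a pull in two situations: the arm has expired, or a resource with positive mean consumption under that arm has less than one unit left. It simulates the outcomes of dropped pulls. It never exceeds a budget, and each drop costs at most one unit of reward.

Suppose the last drop of the first kind has index $s$ in the run and follows $m$ other drops. Then $s-m>d_{a_s}T$, so $m<\Lambda$. There are thus at most $\Lambda+1$ drops of this kind.

A drop caused by resource $i$ occurs after the run has consumed more than $b(i)T-1$ of it. The simulated consumption of $i$ over these drops is therefore at most $(W_i)_-+1$. Each has conditional mean consumption at least $1/\beta$, so their expected number is at most $\beta(\mathbb E[(W_i)_-]+1)$. This proves (ii).

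For (iii), every deadline row satisfies $(W_d)_-\le\Lambda$. Since $\beta\ge2\|y\|$, we get $L\ge\sum_{k\notin S}\delta_kN_k(\tau)+\sum_{i\in I}y_i|W_i|$. All the inequalities follow because $AZ(\tau)-W_I$ is the consumption of the arms outside $S$. ∎

### A.2. Proof of Lemma 2.

Let $V_k$ be the span of the support of $(c-\mu^c_k)_I$ under arm $k$. This space is unchanged by tilting, and the derivatives of column $k$ of $A_\theta$ with respect to $\theta_k$ span it. There is an edge $k\to l$ at $\theta$ exactly when $e_l^\top A_\theta^{-1}$ does not vanish on $V_k$.

For two parameters, write $A_{\theta'}=A_\theta(\mathrm{Id}+E)$. Column $k$ of $E$ lies in $A_\theta^{-1}V_k$, so $E_{lk}\ne0$ only if $k\to l$ at $\theta$. The matrix $(\mathrm{Id}+E)^{-1}$ is a polynomial in $E$. Hence every edge at $\theta'$ comes from a path at $\theta$. By symmetry, the transitive closures agree.

The entries of $A_\theta^{-1}$ are real analytic. Each edge is therefore either absent everywhere or present almost everywhere. Suppose $k\to l\to m$ at some $\theta$. Choose $v\in V_k$ and $v'\in V_l$ with $(A_\theta^{-1}v)_l\ne0$ and $(A_\theta^{-1}v')_m\ne0$. If we move $\theta_l$ so that column $l$ has velocity $v'$, the derivative of $(A_\theta^{-1}v)_m$ is
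$$-(A_\theta^{-1}v')_m\,(A_\theta^{-1}v)_l\ne0.$$
Thus $k\to m$ is present almost everywhere. ∎

### A.3. Proof of Theorem 1.

Constants in this proof do not depend on $\lambda$. Draw the outcomes of each arm in advance. Let $\mathcal E$ be the following event: for each arm and any $n$ consecutive outcomes among its first $8T$, the sums of $r$, $c(i)$ and $c(i)c(i')$ are all within $\sqrt{2n\ln T}$ of their means. Hoeffding's inequality gives $\mathbb P[\mathcal E^c]=O(T^{-2})$.

We always have $L=O(T)$. It therefore suffices to show that, on $\mathcal E$, the prescribed pulls are legal and $L=O(\lambda\rho_0)$.

**Step-Simplex.** The estimated means and variances have error $O(\lambda^{-5/2})$. For $\lambda\ge\lambda_0$, the algorithm finds $S$, $I$ and the graph. By Assumption 2, it also finds $J$ and $\alpha$.

**Step-Commit.** The error in $T\xi$ is $O(T\sqrt{\ln T/\rho_0})=O(\rho_0)$. The final counts are thus $T'\xi+O(\rho_0)$. Each row $i$ is consumed by at most $T'b(i)+O(\rho_0)$, and $\mathcal K_d$ is finished by round $T'd+O(\rho_0)$. For large $\lambda_0$, all constraints are met and $L=O(\lambda\rho_0)$.

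**Step-Load-Balance.** In this part, define $Z$ by (2) with $T'$ in place of $T$, ignoring the pulls of Step-Simplex. Let $U_d=\{k:h_d(k)<J\}$. No edge goes from a block to an earlier block, so $U_d$ lies in the current and earlier blocks.

*Fact 1. Between epochs, $q_k\le2q_l^2/\omega$ for every edge $k\to l$.*

This holds initially, and levels only decrease. It suffices to check it after an epoch in which $l$ is active, so that $q_l=m\ge\rho_{h_d(l)}$. Note that $\rho_{j+1}=\rho_j^2/\omega$ and $h_d(k)\le h_d(l)+1$.

- If $k\in U_d$, then $q_k\le\max(m,2\rho_{h_d(k)})\le2m^2/\omega$.
- If $k\notin U_d$, then $J<\infty$ and $h_d(l)=J-1$. Hence $m^2/\omega\ge\rho_J=T\ge q_k$.

*Fact 2. Between epochs, $|Z_l-q_l|\le q_l/4$ if $l$ has been active, and $Z_l=T\xi_l+O(T/\lambda)$ otherwise. An active arm is prescribed between $0$ and $3q_l$ pulls, where $q_l$ is its level before the epoch.*

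We use induction. Write $\hat A=A(\mathrm{Id}+E)$. Column $k$ of $E$ is an average of samples of $\eta_k$, so $E_{lk}=0$ unless $k\to l$. The equation $(\mathrm{Id}+E)\hat Z=Z$ therefore restricts to the current and earlier blocks. There, the entries of $E$ are $O(\sqrt{\lambda\ln T/T})$.

At the start of an epoch, we have $\hat Z=Z-EZ+E^2\hat Z$ and $|Z_k|\le2q_k\le2\sqrt{Tq_k}$. By Fact 1, an active arm $l$ satisfies
$$|\hat Z_l-Z_l|\lesssim\sum_{k\to l}\sqrt{\lambda q_k\ln T}+\lambda\ln T\lesssim q_l/\lambda^2.$$
At its first activation $q_l=T=\lambda m$, and at later ones $q_l=2m$. The error is thus $O(m/\lambda)$, and the prescribed count lies in $[0,3q_l]$.

Levels at least halve at each activation, and the pulls that open a block occur only at level $T$. Consequently, from any moment between epochs up to the current point of the induction, an arm then at level $q_k$ is pulled at most $7q_k$ times.

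Apply this from the start of the last epoch in which $l$ was active, and let $m$ be the value of that epoch. By $\mathcal E$ and Fact 1, $M_l$ has since moved by
$$O\Big(\sum_{k\to l}\sqrt{q_k\ln T}\Big)=O(m/\lambda).$$
Hence $Z_l=m+O(m/\lambda)$ until its next activation. For an arm that has never been active, the claim follows from $N_l\le\lceil T/\lambda\rceil$ and $\|M\|=O(\sqrt{T\ln T})$. This proves Fact 2. In particular, $Z\ge0$ between epochs.

*Deadlines.* After stage $d$, the arms of $S\cap\mathcal K_d$ have the smallest possible level and are never pulled again. We check that this stage ends by round $dT$.

- If $d$ is not binding, it ends by round $T\sum_{k\in U_d}\xi_k+O(T/\lambda)$. The sum is smaller than $d$ by the definition of $J$ and Assumption 2.
- If $d$ is binding, only arms of $\mathcal K_d$ have been pulled since Step-Simplex. The number of these pulls is $T'd-(AZ)_d\le T'd$. Step-Simplex takes $K\lceil\omega\rceil\le d\lambda\rho_0$ rounds.

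*Budgets.* At the end, $0\le Z_k\le3\rho_0$ for all $k\in S$. Since $AZ\ge0$, a binding resource is consumed by at most $T'b(i)+K\lceil\omega\rceil\le Tb(i)$. The counts are $T\xi+o(T)$, so the other budgets are respected too. Finally, $L=O(\lambda\rho_0)$. ∎

## Appendix B. Proof of Lemma 4.

We may assume $R_T\le\sqrt T$, so that $\mathbb E[L]=O(\sqrt T)$. Put $t=t_d$ and $H=\lceil T^{2/3}\rceil$. Let $F$ be the intersection of the event in the statement with
$$\big\{\mathbb E[L\mid\mathcal F_t]\le T^{3/5},\ \|M(t)\|\le T^{3/5}\big\}.$$
The latter event has probability $1-o(1)$.

**The comparison run.** The run simulates the algorithm through round $t$ and copies its pulls, with one exception. It withholds the first $H$ pulls of each arm with $d_k\ge d$, and feeds the algorithm private draws from $\nu_k$ instead. Let $f_k=\min(H,N_k(t))$ be the number withheld.

Unprimed quantities refer to the simulated algorithm, whose law is unchanged. Primed quantities refer to the run. The centered consumptions of the private draws form a martingale with at most $KH$ nonzero increments, so their sum has expected norm $O(\sqrt H)$.

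**Outside $F$.** The run makes the withheld pulls, ignores their outcomes, and resumes copying. These pulls are finished by round $t$, so no deadline is missed. The final counts equal those of the algorithm. The consumptions differ by the centered sums of the private draws and of the delayed pulls. Hence
$$\mathbb E[|L-L'|\,\mathbb 1_{F^c}]=O(\sqrt H).\tag{7}$$

**On $F$.** In order of increasing deadline, the run pulls each $k\in S$ with $d_k\ge d$ another $\lfloor Z_k(t)+f_k\rfloor$ times, and then stops. These numbers are nonnegative. Indeed, if $f_k=H$, then $Z_k(t)\ge-O(T^{3/5})$ by (4). Otherwise $Z_k(t)+f_k=T\xi_k-M_k(t)$.

The final count of such an arm is $N'_k=\lfloor T\xi_k-M_k(t)\rfloor$. An arm $k\notin S$ with $d_k\ge d$ has $N_k(t)=O(T^{3/5})<H$, so $N'_k=0$. Since $Y^-_d=O(T^{3/5})$ on $F$, we have $N'=T\xi+O(T^{3/5})$.

We claim that $\Lambda'\le Y_d^-$. Arms with deadlines before $d$ are never late. Fix $d'\ge d$, and let $s$ be the round at which the run finishes $\mathcal K_{d'}$.

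Suppose first that the run has pulled no arm outside $\mathcal K_{d'}$ by then. In that case
$$s\le\sum_{k\in S\cap\mathcal K_{d'}}\big(T\xi_k-M_k(t)\big)+Y_d^-.$$
If $d'$ is binding, the sum equals $d'T$, because the deadline row of $AM(t)$ vanishes. If $d'$ is not binding, the sum is smaller than $d'T$.

Suppose instead that the run has pulled an arm outside $\mathcal K_{d'}$. It did so while copying, so it withheld $H$ pulls of that arm. Then
$$s\le t-H+\sum_{k\in S:\ d\le d_k\le d'}Z_k(t).$$
After round $t$, the algorithm pulls these arms at most $d'T-t$ times in total. By (4), the sum is at most $d'T-t+O(T^{3/5})$, so $s\le d'T$. The claim follows.

The final residuals of the run are
$$Z'_k=M_k(t)-M'_k+O(1)\quad(d_k\ge d),\qquad Z'_k=Z_k(t)+M_k(t)-M'_k\quad(d_k<d).$$
The difference $M'-M(t)$ is the noise of the final pulls minus that of the private draws. Given the history through round $t$, the former has expected norm $O(\sqrt T)$.

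For a non-binding resource, the counts $N'$ leave a mean slack of order $T$. If $X$ is the run's centered consumption of that resource, then $(W'_i)_-\lesssim X^2/T$ on $F$. This has expectation $O(1)$. Lemma 1(iii) now gives
$$\mathbb E[L'\mathbb 1_F]\le\kappa_1\,\mathbb E[(Y^-_d+\sqrt T)\mathbb 1_F]+O(\sqrt H)$$
for a constant $\kappa_1$ independent of $\gamma$.

On the other hand, (4) and Lemma 1(iii) give $\mathbb E[L\mathbb 1_F]\ge\kappa_2\,\mathbb E[Y_d\mathbb 1_F]$ for some $\kappa_2>0$. Take $\gamma=(\kappa_1+1)/\kappa_2$. By (3) and (7),
$$R_T\ge\sqrt T\,\mathbb P[F]-O(T^{1/3}).\qquad∎$$

## Appendix C. Proofs for Section 6.

### C.1. Proof of Lemma 5.

*Fact 3. Let $X$ be a finite-horizon martingale starting at zero, with increments bounded by $B\ge1$ and total predictable variation $V$. If $m\ge1$ is an integer and $v\ge25mB^2$, then*
$$\mathbb P\big[\sup X\ge\sqrt{mv}/5\big]\ge6^{-m}-\mathbb P[V<v].$$

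Extend $X$ by independent random signs and put $g=\sqrt{v/(25m)}\ge B$. Run $X$ until it has moved by at least $g$. The displacement has absolute value at most $2g$, so it is positive with probability at least $1/3$. The variation used has expectation at most $4g^2$, so it exceeds $24g^2$ with probability at most $1/6$.

Repeat this $m$ times. With probability at least $6^{-m}$, the extended martingale reaches $mg$ using variation less than $v$. If $V\ge v$, this happens before the extension begins. Fact 3 follows.

Now condition on a history through $t=t_d$ that lies in the event of the lemma. Put $n_k=N_k(\tau)-N_k(t)$ and $X_k(s)=M_k(s)-M_k(t)$. By (2),
$$n_k-Z_k(t)=-X_k(\tau)-Z_k(\tau).\tag{8}$$
We prove the inequalities of the lemma by descending induction on $j\ge1$, together with the following statement.

$(\mathrm H_j)$: We have $z_j\gtrsim T^{2^j\alpha}$. For some constant $\gamma_j>0$, with probability at least $1-T^{-\gamma_j}$, every $k$ with $h_d(k)\le j$ satisfies $|n_k-Z_k(t)|\le z_j/2$.

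Statement $(\mathrm H_J)$ follows from (8) and Markov's inequality, since $\mathbb E|X_k(\tau)|=O(\sqrt T)$ and $\mathbb E|Z_k(\tau)|\lesssim\ell\le T^{3/4}$.

Assume $(\mathrm H_j)$, and let $k$ attain $z_j$. If $h_d(k)<j$, then $z_{j-1}=z_j$. The required inequality is then immediate, using $z_0\lesssim\ell$ when $j=1$.

Otherwise, choose an edge $k\to l$ with $h_d(l)=j-1$. With probability at least $1-T^{-\gamma_j}$, the variation of $X_l$ is at least $v=\mathrm{Var}(\eta_k(l))\,z_j/2$. Let $1\le m\le\ln T$ and $a=\sqrt{mv}/5$. If $Z_l(t)\le a/2$, then $Z_l\le-a/2$ when $X_l$ first reaches $a$. Fact 3 and (4) thus show that
$$Z_l(t)>a/2\qquad\text{or}\qquad\ell\gtrsim a\,(6^{-m}-T^{-\gamma_j}).\tag{9}$$

If $j=1$, take $m=1$. Arm $l$ has perished, so $|Z_l(t)|\lesssim\ell$. Both alternatives give $\ell\gtrsim\sqrt{z_1}$.

If $j\ge2$, take $m=\lfloor\gamma'\ln T\rfloor$, with $\gamma'>0$ so small that $6^{-m}-T^{-\gamma_j}\ge T^{-\alpha/4}$. Since $a\gtrsim T^{2\alpha}$, the second alternative contradicts $\ell\le T^{3\alpha/2}$. Hence $z_{j-1}>a/2\gtrsim\sqrt{z_j\ln T}$.

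It remains to prove $(\mathrm H_{j-1})$ when $j\ge2$. Its first assertion follows from the inequality just obtained. Let $h_d(l)\le j-1$. Only arms with $h_d\le j$ move $X_l$, and on the event of $(\mathrm H_j)$ they are pulled at most $2Kz_j$ times. The maximal Azuma inequality and Markov's inequality give
$$\mathbb P\big[|X_l(\tau)|>z_{j-1}/4\big]\le T^{-\gamma_j}+2e^{-\Omega(z_{j-1}^2/z_j)},\qquad\mathbb P\big[|Z_l(\tau)|>z_{j-1}/4\big]\lesssim T^{-\alpha/2}.$$
Both bounds decay polynomially in $T$, so (8) gives $(\mathrm H_{j-1})$. ∎

### C.2. Proof of Theorem 5.

Constants in this proof depend only on $J$. The threshold for "large $T$" may depend on $\epsilon$, but not on $p$.

**The oracle.** Set $\varrho_J=T$, $\varrho_k=8\sqrt{\varrho_{k+1}\ln T}$ for $1\le k<J$, and $\varrho_0=0$. Consider the following run, truncated at $2T$ pulls.

1. For $k=J-1,\dots,0$, pull arm $k$ until $Z_k\le\varrho_k$.
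2. For $k=J,\dots,1$, pull arm $k$ until $Z_k\le0$.

A pull of arm $k$ lowers $Z_k$ by exactly one and otherwise affects only $Z_{k-1}$. The length of each sequence of pulls is thus known when it starts. By Hoeffding's inequality, the following hold with probability $1-O(1/T)$.

- The first pass takes $Tw_{d,J-1}+o(T)<dT$ rounds, and the whole run takes fewer than $T$.
- At its turn in the second pass, arm $k$ has $0\le Z_k\le2\varrho_k$. Indeed, for $k<J$, a sum of at most $3\varrho_{k+1}$ noise terms exceeds $\varrho_k/2$ in absolute value with probability at most $2T^{-2}$.

On this event $\Lambda=0$, and $|Z_k|\le1$ at the end for $k\ge1$. The final $Z_0$ is, up to one unit, a sum of at most $3\varrho_1$ random signs. The expected loss is therefore $O(\sqrt{\varrho_1})=O(\psi_J(T))$. By (3), there is a constant $\kappa_J$ such that
$$R_T\le\psi_J(T)\quad\Longrightarrow\quad\mathbb E[L]\le\kappa_J\psi_J(T).\tag{10}$$

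**The learner.** Put $\Delta=\frac1{15}\sqrt{\ln T/(\epsilon T)}$. Suppose that $p$ and $p'=p+\Delta$ lie in $(1/2,1/2+\epsilon)$ and that both regrets are at most $\psi_J(T)$. Unprimed quantities are computed under $p$, and primed ones under $p'$. Define
$$F=\{z_{J-1}\le x\Delta T/2,\ \|M(t_d)\|\le T^{3/5}\}.$$
On $F$, (2) and (6) give $N_J(t_d)\le3\epsilon T$, so $Z_J(t_d)=xT-N_J(t_d)\ge xT/2$. By (5),
$$Z'_{J-1}(t_d)=Z_{J-1}(t_d)-2\Delta Z_J(t_d)\le-x\Delta T/2\le-\sqrt T.$$
Since $J\ge2$, (4) and (10) imply $\mathbb P_{p'}[F]\le T^{-1/5}$.

The event $F$ is determined by the first $\lfloor3\epsilon T\rfloor$ coins of arm $J$ and by variables whose law does not depend on $p$. The divergence between the two laws of these variables is at most $3\epsilon T\cdot5\Delta^2=(\ln T)/15$. By data processing,
$$\mathbb P_p[F]\cdot\tfrac15\ln T\le\tfrac1{15}\ln T+\ln2,$$
so $\mathbb P_p[F]\le1/3+o(1)$.

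As in the proof of Theorem 4, the hypotheses of Lemma 5 hold under $p$ with probability $1-o(1)$. By (6), its constants do not depend on $\epsilon$. With probability at least $1/2$, these hypotheses hold and $z_{J-1}\gtrsim\sqrt{T\ln T/\epsilon}$. Iterating Lemma 5 from $j=J-1$ gives
$$\mathbb E_p[L]\gtrsim\epsilon^{-\alpha}\,\psi_J(T).$$
For small $\epsilon$, this contradicts (10). By Lemma 3, each set $\{p:R_T\le\psi_J(T)\text{ for all }T\ge n\}$ has measure zero. ∎
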